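# THE GOLDEN-SECTION PATH OF MEHROTRA'S DIRECTION AND AN $O(n^{3/2}\log(n/\epsilon))$ BARRIER PARAMETER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mehrotra's predictor-corrector direction at strictly feasible points, with its second-order term left unscaled. For linear optimization with a given barrier parameter, this direction vanishes at exactly one point, which lies on a chord of the central path. There the predictor step size exceeds $0.618$ in every dimension. The point attracts nearby iterates for every fixed step size up to $4/5$, and this constant is sharp. We give a closed-form barrier parameter that tracks these points. With a fixed step size below $4/5$ and no line search, the resulting algorithm needs $O(n^{3/2}\log(n/\epsilon))$ iterations for linear and semidefinite optimization. It is started from a central point after adding one variable and one constraint. The best earlier bound known to us for this direction is $O(n^2\log(n/\epsilon))$.

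*MSC(2020):* 90C05, 90C22, 90C51.

*Keywords:* Linear optimization, semidefinite optimization, Mehrotra-type algorithm, central path, polynomial complexity.

## 1. Introduction

Most interior-point codes use the search direction of Mehrotra [5], in which the second-order term of the predictor is added in full to the Newton system. Tapia et al. [11] interpreted it as a perturbed composite Newton direction. The full term is hard to analyze, and Cartis [2] showed that it can prevent convergence of a related method.

Salahi, Peng and Terlaky [9] obtained an $O(n^2\log(n/\epsilon))$ bound for Mehrotra's direction by adding safeguards. In [10] and [8], the safeguards were replaced by a better choice of the barrier parameter. These three algorithms use a line search in a wide neighborhood of the central path. To our knowledge, all smaller bounds change the corrector. They scale it by the predictor step size [8, 9], or combine it differently with the other directions [3, 6, 14], and the best of them reach $O(\sqrt n\log(n/\epsilon))$.

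The analyses in [8, 9, 10] treat the second-order term as an error that pushes the iterates off the central path. We show that the unmodified direction has a path of its own, and we follow that path. Our results are as follows.

- For each barrier parameter, the direction vanishes at a unique point, given by an explicit formula in terms of two central points (Theorem 2.1 and Corollary 2.2).
- Fixed step sizes up to $4/5$ make this point locally attracting for every problem. No larger step size does so, even with a differentiable adaptive barrier parameter (Theorem 2.4).
- Started near the new path, with a fixed step size below $4/5$, a suitable barrier parameter alone gives an $O(n^{3/2}\log(n/\epsilon))$ bound. The factor $n^{3/2}$ improves to $\sqrt n$ when the growth of the variables along the central path is bounded (Theorem 3.3). A starting point is constructed in Corollary 3.4.
- The $n^{3/2}$ bound also holds for semidefinite optimization with Nesterov–Todd scaling (Theorem 4.1).

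The idea of taking the barrier parameter as the smaller root of a proximity equation comes from [8]. Our proximity measure is different, and the resulting method is a small-update method.

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A feasible $z=(x,y,s)$ is *strictly feasible* if $x,s>0$, and we assume that such a point exists. Products, quotients and roots of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm.

For each vector $w>0$ there is exactly one strictly feasible point $z(w)$ with $xs=w$ [4, 7]. The points $z(\mu):=z(\mu e)$, $\mu>0$, form the central path.

At a strictly feasible $z$, the predictor direction $\Delta z^{\rm a}$ solves

$$A\Delta x^{\rm a}=0,\qquad A^T\Delta y^{\rm a}+\Delta s^{\rm a}=0,\qquad s\Delta x^{\rm a}+x\Delta s^{\rm a}=-xs. \tag{1.1}$$

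We denote the largest feasible step size along it by $\alpha_{\rm a}$. *Mehrotra's direction* $\Delta z$ with barrier parameter $\mu$ solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs-\Delta x^{\rm a}\Delta s^{\rm a}. \tag{1.2}$$

Both systems have the same nonsingular coefficient matrix.

## 2. The centers of Mehrotra's direction

Let $\varphi=(1+\sqrt5)/2$. For a strictly feasible $z$, put

$$p=xs,\qquad q=xs+\Delta x^{\rm a}\Delta s^{\rm a},\qquad \theta=\frac{\Delta x^{\rm a}}x-\frac{\Delta s^{\rm a}}s .$$

By (1.1), $\Delta x^{\rm a}=x(\theta-e)/2$ and $\Delta s^{\rm a}=-s(\theta+e)/2$. Together with $(\Delta x^{\rm a})^T\Delta s^{\rm a}=0$, this gives

$$q=\frac{p(5e-\theta^2)}4,\qquad e^Tq=x^Ts,\qquad \alpha_{\rm a}=\frac2{1+\|\theta\|_\infty}. \tag{2.1}$$

In particular, the conditions $q>0$, $\|\theta\|_\infty<\sqrt5$ and $\alpha_{\rm a}>1/\varphi$ are equivalent.

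**Theorem 2.1.** *For each vector $w>0$ there is exactly one strictly feasible point with $q=w$, namely*

$$z=\frac{\varphi^{-1}z(\varphi^2w)+\varphi\, z(\varphi^{-2}w)}{\sqrt5}. \tag{2.2}$$

*At this point, $z+\varphi^{-1}\Delta z^{\rm a}=z(\varphi^{-2}w)$ and $z-\varphi\Delta z^{\rm a}=z(\varphi^2w)$.*

*Proof.* The roots of $1-t-t^2$ are $\varphi^{-1}$ and $-\varphi$. Suppose that $q=w$. Since $\|\theta\|_\infty<\sqrt5$, the point $z+t\Delta z^{\rm a}$ is strictly feasible at both roots. Its complementarity products there are

$$(1-t)xs+t^2\Delta x^{\rm a}\Delta s^{\rm a}=t^2q .$$

This proves the last assertion. Eliminating $\Delta z^{\rm a}$ and using $\varphi+\varphi^{-1}=\sqrt5$ gives (2.2).

Conversely, define $z$ by (2.2). It is a convex combination of strictly feasible points. Put

$$\delta z=\frac{z(\varphi^{-2}w)-z(\varphi^2w)}{\sqrt5}.$$

Then $z+t\,\delta z=z(t^2w)$ at both roots. Each component of $(x+t\,\delta x)(s+t\,\delta s)-t^2w$ is therefore a polynomial of degree at most two that vanishes at these roots. Hence this vector equals $(1-t-t^2)xs$. The coefficients of $t$ show that $\delta z$ solves (1.1), and those of $t^2$ show that $q=w$. □

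We write $z_M(\mu)$ for the point (2.2) with $w=\mu e$, and call it the *Mehrotra center*. These centers form the *golden-section path*.

**Corollary 2.2.** *Direction (1.2) vanishes if and only if $z=z_M(\mu)$. At this point,*

$$x^Ts=n\mu,\qquad xs\ge\tfrac45\mu e,\qquad \alpha_{\rm a}>1/\varphi=0.618\ldots,$$

*and the predictor step of size $1/\varphi$ ends exactly at the central point $z(\mu/\varphi^2)$.*

*Proof.* The right-hand side of (1.2) is $\mu e-q$. Apply Theorem 2.1 and (2.1). □

By comparison, $\alpha_{\rm a}$ can be as small as $2/(1+\sqrt n)$ on the central path. This happens at $x=s=e$ when $A=(\sqrt n+1,1,\dots,1)$.

To study the motion near the centers, we use the inner product $\langle u,v\rangle_p=\sum_ip_iu_iv_i$ and its norm $\|\cdot\|_p$. The subspaces

$$U=\{u: A(xu)=0\},\qquad W=\{u: su\in\operatorname{range}(A^T)\}$$

are orthogonal complements for this inner product. Let $R$ be the isometry that equals $I$ on $U$ and $-I$ on $W$, and let $T=\operatorname{diag}(\theta)/\sqrt5$.

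**Lemma 2.3.** *Let $z'$ be another strictly feasible point, with associated vector $\theta'$. Write $x'=x(e+f+d)$ and $s'=s(e+f-d)$, and put $\xi=(e+f)\theta'-\theta$. Then*

$$d=Rf,\qquad \xi=R(d\theta').$$

*Proof.* We have $f+d\in U$ and $f-d\in W$, which gives $d=Rf$. Next, $x\theta=x+2\Delta x^{\rm a}$ and $s\theta=-s-2\Delta s^{\rm a}$, and the same identities hold at $z'$. Thus $x'\theta'-x\theta$ is in the null space of $A$, and $s'\theta'-s\theta$ is in the range of $A^T$. This says that $\xi+d\theta'\in U$ and $\xi-d\theta'\in W$. □

**Theorem 2.4.** *Consider the map $z\mapsto z+\alpha\Delta z$ with $\mu$ fixed.*

*(i) If $0<\alpha\le4/5$, its Jacobian at $z_M(\mu)$ has spectral radius less than one. Hence the iteration converges locally to $z_M(\mu)$.*

*(ii) For each $\alpha>4/5$ there is a problem with $m=2$ for which the Jacobian at $z_M(1)$ has an eigenvalue less than $-1$. This eigenvalue persists if $\mu=1$ is replaced by any differentiable function of $z$ that equals $1$ at $z_M(1)$.*

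*Proof.* Let $z=z_M(\mu)$, and use the vector $f$ of Lemma 2.3 as the coordinate of a nearby point $z'$. Up to terms of order $\|f\|^2$, we have $\xi=R(\theta Rf)$, and hence

$$\frac{q'}p=\frac{5(e+f)^2-(\theta+\xi)^2}4=\frac qp+\frac52(I-TRTR)f .$$

To the same accuracy, the step from $z'$ changes $f$ by $\alpha(\mu e-q')/(2p)$. The Jacobian is therefore

$$J=(1-a)I+a\,TRTR,\qquad a:=5\alpha/4 .$$

Since $R$ is an isometry and $\|T\|<1$, we obtain $\|J\|_p<1$ for $0<a\le1$. This proves (i).

For (ii), let $n\ge5$ and put

$$\tau=\sqrt{\frac n{n+16}},\qquad \theta=\sqrt5\,(\tau,\tau,-\tau,-\tau,0,\dots,0)^T,\qquad v=\frac{2e}{\sqrt{5e-\theta^2}} .$$

Direct substitution gives $\sum_iv_i^2(\theta_i^2-1)=0$. Let $f_1=e_1-e_2$ and $f_2=e_3-e_4$, where the $e_i$ are the unit vectors. Let the two rows of $A$ be $v(\theta+e)$ and $f_1-f_2$, and let $b=Av$ and $c=v$.

At $z=(v,0,v)$, the vectors $\Delta x^{\rm a}=v(\theta-e)/2$ and $\Delta s^{\rm a}=-v(\theta+e)/2$ solve (1.1). They give $q=e$, so $z=z_M(1)$.

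We have $f_1+f_2\in U$ and $f_1-f_2\in W$, so $R$ interchanges $f_1$ and $f_2$. Also $Tf_1=\tau f_1$ and $Tf_2=-\tau f_2$. Thus $RTRTf_1=-\tau^2f_1$. It follows that $f_1$ is an eigenvector of the adjoint of $J$, with eigenvalue $1-a(1+\tau^2)$. This is less than $-1$ when

$$\alpha>\frac45\cdot\frac{n+16}{n+8},$$

which holds for large $n$.

A variable barrier parameter adds to $J$ a map whose range is contained in the span of $e/p$. Since $\langle f_1,e/p\rangle_p=0$, the eigenvalue is unchanged. □

For the full step $\alpha=1$, it is enough to take $n=25$. The example also shows that the constant $1/\varphi$ in Corollary 2.2 is best possible.

## 3. Choice of the barrier parameter

Fix a step size $\alpha\in(0,4/5)$, and put

$$a=\frac{5\alpha}4,\qquad \beta=\frac{1-a}{100}.$$

With $p_{\max}=\max_ip_i$, we measure proximity to the golden-section path by

$$\Psi(z,\mu)=\frac{\sqrt{p_{\max}}}{\mu}\left\|\frac{\mu e-q}{\sqrt p}\right\| .$$

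If $S_j=\sum_iq_i^j/p_i$, then $\Psi^2=p_{\max}(S_0-2S_1/\mu+S_2/\mu^2)$. Here $S_2>0$ and $p_{\max}S_0\ge n>\beta^2$. So the set $\{\mu>0:\Psi(z,\mu)\le\beta\}$ is either empty or a compact interval. In the latter case its left endpoint is the smaller root of $\Psi=\beta$:

$$\mu_t(z)=\frac{S_2}{S_1+\sqrt{S_1^2-S_2\,(S_0-\beta^2/p_{\max})}} . \tag{3.1}$$

Once the predictor is known, computing (3.1) takes $O(n)$ operations.

> **Algorithm 1**
>
> **Input:** a step size $\alpha\in(0,4/5)$; an accuracy $\epsilon>0$; a strictly feasible $z^0$ with $\Psi(z^0,\mu)\le\beta$ for some $\mu>0$.
>
> **While** $x^Ts\ge\epsilon$
>
> &emsp;**Predictor step.** Solve (1.1).
>
> &emsp;**Corrector step.** Solve (1.2) with $\mu=\mu_t(z)$, and set $z:=z+\alpha\Delta z$.
>
> **End**

Our bound involves the growth of the variables along the central path,

$$\kappa=\sup_{\mu>0}\ \max_i\ \max\left\{1,\ \frac{x_i(\mu/\varphi^4)}{x_i(\mu)},\ \frac{s_i(\mu/\varphi^4)}{s_i(\mu)}\right\}.$$

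The relation $(x(\mu')-x(\mu))^T(s(\mu')-s(\mu))=0$ can be written as

$$\sum_i\left(\frac{x_i(\mu')}{x_i(\mu)}+\frac{s_i(\mu')}{s_i(\mu)}\right)=n\left(1+\frac{\mu'}\mu\right).$$

Therefore

$$\kappa\le(1+\varphi^{-4})n\le1.15\,n. \tag{3.2}$$

**Lemma 3.1.** *Suppose that $\Psi(z,\mu)\le\beta$, and let $K=p_{\max}/\mu$. Then $\|q-\mu e\|\le\beta\mu$ and $\|T\|<1$. Moreover,*

$$p_i\ge p_i(1-T_{ii}^2)\ge0.79\mu,\qquad 0.99\,n\mu\le x^Ts\le1.01\,n\mu,\qquad 0.99\le K\le2\kappa .$$

*Proof.* The bound on $\|q-\mu e\|$ follows from $p_i\le p_{\max}$. Since $p_i(1-T_{ii}^2)=4q_i/5$, all the other claims except $K\le2\kappa$ follow from (2.1).

By Theorem 2.1, $z$ is the combination (2.2) with $w=q$. Let $\lambda=\varphi^{\pm2}$, $u=x(\lambda q)/x(\lambda\mu)$ and $v=s(\lambda q)/s(\lambda\mu)$. Then $uv=q/\mu$, and orthogonality gives $(u-e)^T(v-e)=0$. Hence

$$\|\sqrt u-\sqrt v\|=\|e-\sqrt{uv}\|\le\beta .$$

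So every component of $u$ and $v$ is at most $(1.01^{1/4}+0.01)^2\le1.03$. It follows that $p\le1.03^2x_M(\mu)s_M(\mu)$.

Expanding (2.2) gives

$$x_M(\mu)s_M(\mu)=\frac\mu5\left(2e+\varphi^2\frac{x(\mu/\varphi^2)}{x(\varphi^2\mu)}+\varphi^2\frac{s(\mu/\varphi^2)}{s(\varphi^2\mu)}\right)\le1.45\,\kappa\mu e .$$

This proves $K\le2\kappa$. □

The next lemma is the main estimate. The linear part of a step reduces the squared residual by a multiple of $D^2$, where $D$ measures the relative size of the step. The factor $\sqrt{p_{\max}}$ in $\Psi$ makes all nonlinear terms a small multiple of $D^2$.

**Lemma 3.2.** *Suppose that $\Psi(z,\mu)=\beta$, and let $K=p_{\max}/\mu$. Then $z^+=z+\alpha\Delta z$ is strictly feasible, and*

$$\Psi\Big(z^+,\frac\mu{1+\delta}\Big)<\beta\qquad\text{for some}\quad\delta\ge\frac{a(1-a)\beta}{8K\sqrt n}.$$

*Proof.* After dividing $c$, $y$ and $s$ by $\mu$, we may assume that $\mu=1$. Put

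$$r=\frac{\Delta x}x+\frac{\Delta s}s=\frac{e-q}p,\qquad \tilde r=\frac{\Delta x}x-\frac{\Delta s}s=Rr,\qquad N=\|r\|_p^2=\|\tilde r\|_p^2=\frac{\beta^2}K .$$

*Step 1: size of the step.* Let $f=\alpha r/2$ and $d=\alpha\tilde r/2$. Lemma 3.1 gives $\|r\|,\|\tilde r\|\le1.14\beta$, so $\|f\|+\|d\|\le0.0092$. Hence $z^+$ is strictly feasible.

Apply Lemma 2.3 with $z'=z^+$, and write $\xi=(\sqrt5\alpha/2)h$. Since $\theta^+=(\theta+\xi)/(e+f)$, we have

$$(1-\|f\|)\|\xi\|_p\le\|d\theta\|_p+\|d\|\,\|\xi\|_p .$$

Consequently,

$$\|h\|_p\le\frac{\|T\tilde r\|_p}{1-\|f\|-\|d\|}\le1.01\sqrt N. \tag{3.3}$$

Define

$$D^2=\|r\|^2+\|\tilde r\|^2+\|h\|^2,\qquad t=\alpha D .$$

Then $D^2\le3.03N/0.79\le4\beta^2$, and $\|f\|+\|d\|\le t\le0.016$. From $N\le K\|r\|^2$ we also get

$$D\ge\beta/K,\qquad N\le\beta D. \tag{3.4}$$

*Step 2: the linear part.* Let $\ell=(1-a)r+aTh$. In each component,

$$\begin{aligned}(1-a)r_i^2+ah_i^2-\ell_i^2&=a(1-a)(r_i^2-2T_{ii}r_ih_i+h_i^2)+a^2(1-T_{ii}^2)h_i^2\\&\ge\tfrac12a(1-a)(1-T_{ii}^2)(r_i^2+h_i^2).\end{aligned}$$

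Lemma 3.1 gives $\|T\tilde r\|_p^2\le N-0.79\|\tilde r\|^2$. So (3.3) and $(1-t)^{-2}\le1+2.1t$ yield

$$\|h\|_p^2\le(1+2.1t)N-0.79\|\tilde r\|^2 .$$

Multiplying the componentwise inequality by $p_i$, summing, and using Lemma 3.1 again, we obtain

$$\|\ell\|_p^2\le(1+2.1t)N-0.39\,a(1-a)D^2. \tag{3.5}$$

Note also that $\|\ell\|_p\le1.01\sqrt N$ and $\|\ell\|\le D$.

*Step 3: the nonlinear terms.* Put $\omega=d^2/(e+f)^2$, so that $0\le\omega<e$. By (2.1),

$$\frac{q^+}p=(e-\omega)\,\frac{5(e+f)^2-(\theta+\xi)^2}4 .$$

Expanding and using $e/p=q/p+r$ gives the exact identity

$$\frac{e-q^+}p=(e-\omega)\Big(\ell+\frac{5\alpha^2}{16}(h^2-r^2)\Big)+\frac\omega p .$$

Since $\alpha<4/5$ and $p\ge0.79e$, it follows that, componentwise,

$$\left|\frac{e-q^+}p\right|\le|\ell|+0.26\,\alpha\,(r^2+\tilde r^2+h^2).$$

We have $\|u^2\|_p\le\|u\|\,\|u\|_p$ for every vector $u$. With (3.3) and the Cauchy–Schwarz inequality, this gives

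$$\left\|\frac{e-q^+}p\right\|_p\le\|\ell\|_p+\tfrac12t\sqrt N,\qquad \left\|\frac{e-q^+}p\right\|\le1.01D. \tag{3.6}$$

Moreover, $p^+/p=(e+f)^2-d^2$, so $|p_i^+/p_i-1|\le1.01t$. Using (3.5) and (3.6),

$$\begin{aligned}\Psi(z^+,1)^2&\le K\,\frac{1+1.01t}{1-1.01t}\left\|\frac{e-q^+}p\right\|_p^2\\&\le K(1+2.1t)\big((1+3.2t)N-0.39\,a(1-a)D^2\big)\\&\le\beta^2+K\big(6tN-0.39\,a(1-a)D^2\big).\end{aligned}$$

By (3.4), $6tN\le6\alpha\beta D^2=0.048\,a(1-a)D^2$. Therefore

$$\Psi(z^+,1)^2\le\beta^2-\tfrac13a(1-a)KD^2. \tag{3.7}$$

*Step 4: reducing the barrier parameter.* By (3.7), Lemma 3.1 applies to $z^+$ with $\mu=1$. Thus $0<q^+\le1.01e$, and $q^+\le\frac54p^+$ by (2.1). We also have $p^+_{\max}\le1.02K$. By (3.6), the vector $r^+=(e-q^+)/p^+$ satisfies $\|r^+\|\le1.03D$. For $\delta>0$,

$$\begin{aligned}\Psi\Big(z^+,\frac1{1+\delta}\Big)^2-\Psi(z^+,1)^2&=p^+_{\max}\Big(-2\delta\,(q^+)^Tr^++\delta^2\sum_i\frac{(q_i^+)^2}{p_i^+}\Big)\\&\le1.02K\,(2.1\,\delta\sqrt nD+1.3\,\delta^2n).\end{aligned}$$

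Take $\delta=a(1-a)D/(8\sqrt n)$. The last expression is then at most $0.28\,a(1-a)KD^2$, which is less than the decrease in (3.7). The lower bound on $\delta$ follows from (3.4). □

**Theorem 3.3.** *Algorithm 1 is well defined. All its iterates are strictly feasible and satisfy $\alpha_{\rm a}>1/\varphi$. It stops after*

$$O\left(\frac{\kappa\sqrt n}{\alpha(4-5\alpha)^2}\,\log\frac{2(x^0)^Ts^0}\epsilon\right)$$

*iterations, where the implied constant is absolute and $\kappa\le1.15n$.*

*Proof.* By induction, Lemma 3.2 shows that every iterate $z^k$ is strictly feasible and that $\mu_k=\mu_t(z^k)$ exists. Since $\mu_{k+1}$ is the smallest $\mu$ with $\Psi(z^{k+1},\mu)\le\beta$, Lemmas 3.1 and 3.2 give

$$\mu_{k+1}\le\mu_k\left(1+\frac{a(1-a)^2}{1600\,\kappa\sqrt n}\right)^{-1}.$$

Lemma 3.1 also gives $q>0$ and $0.99\,n\mu_k\le(x^k)^Ts^k\le1.01\,n\mu_k$. The claims follow from these facts and (3.2). □

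It remains to supply a starting point. As usual, the self-dual embedding [7, 13] reduces a general problem to one with a known central point.

**Corollary 3.4.** *Suppose that a strictly feasible point with $x^0s^0=e$ is known, and fix $\alpha\in(0,4/5)$. After one variable and one constraint are added, Algorithm 1 yields a feasible pair for $(P)$ and $(D)$ with gap less than $\epsilon\le1/2$ in $O(n^{3/2}\log(n/\epsilon))$ iterations.*

*Proof.* Add a variable $x_{n+1}\ge0$ of zero cost and the constraint $(s^0)^Tx+x_{n+1}=n+1$. The dual constraints become $s=c-A^Ty+s_{n+1}s^0$ and $s_{n+1}=-y_{m+1}$. With $M=3\sqrt n/\beta$, start from

$$\bar x=(x^0,1),\qquad \bar y=(y^0,-M),\qquad \bar s=((M+1)s^0,M).$$

At this point $p=(M+1,\dots,M+1,M)$.

The vector $\bar s-(s^0,0)$ is a multiple of the new row, so $e-(s^0,0)/\bar s\in W$. Now $u=\Delta x^{\rm a}/\bar x$ is the projection of $-e$ onto $U$. Hence

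$$\|u\|_p\le\|(s^0,0)/\bar s\|_p=\sqrt{n/(M+1)},\qquad \|u\|_\infty\le1 .$$

Since $q=p-pu(e+u)$, we obtain

$$\Psi(\bar z,M+1)\le\frac1{\sqrt{M+1}}\left(\frac1{\sqrt M}+2\|u\|_p\right)\le\frac{3\sqrt n}M=\beta .$$

Theorem 3.3 therefore applies, with an initial gap of $O(n^{3/2})$.

Finally, for any feasible point of the enlarged pair, the point

$$\left(x,\ \frac{y+s_{n+1}y^0}{1+s_{n+1}},\ \frac{s}{1+s_{n+1}}\right)$$

is feasible for $(P)$ and $(D)$, and its gap is no larger. □

## 4. Semidefinite optimization

Consider

$$\min\{C\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\}$$

and its dual, with slack matrix $S$. The matrices are symmetric of order $n$, and the $A_i$ are linearly independent. In this section $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. We write $L_B(Y)=B\circ Y=(BY+YB)/2$.

At a strictly feasible point, choose $G$ with $G^{-1}XG^{-T}=G^TSG=:V$. This determines $G$ up to an orthogonal factor, which affects neither the direction nor the proximity measure below. The scaled directions $D_X=G^{-1}\Delta XG^{-T}$ and $D_S=G^T\Delta SG$ lie in orthogonally complementary subspaces $\mathcal L$ and $\mathcal L^\perp$. Mehrotra's direction with Nesterov–Todd scaling [12] is defined by

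$$D_X^{\rm a}+D_S^{\rm a}=-V,\qquad V\circ(D_X+D_S)=\mu I-Q,\qquad Q=V^2+D_X^{\rm a}\circ D_S^{\rm a}.$$

We set

$$\Psi(z,\mu)=\frac{\|V\|_2}\mu\,\big\|L_V^{-1}(\mu I-Q)\big\| .$$

Again $\Psi^2$ is a convex quadratic in $1/\mu$ whose constant term is at least $n$. Thus $\mu_t$ and Algorithm 1 are defined as before.

We use two standard facts from [1]. The first is that the matrix square root is operator monotone. The second concerns the geometric mean $Y\#Z$ and the distance $\operatorname{dist}(Y,Z)=\|\log(Y^{-1/2}ZY^{-1/2})\|$ of positive definite matrices. This distance is invariant under inversion, and

$$\operatorname{dist}(Y\#Z,\,Y'\#Z')\le\tfrac12\big(\operatorname{dist}(Y,Y')+\operatorname{dist}(Z,Z')\big). \tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $\beta_0>0$ with the following property. Let $0<\alpha<4/5$ and $\beta=\beta_0(1-a)$. Started from a strictly feasible point with $\Psi\le\beta$ for some $\mu$, Algorithm 1 is well defined and stops after*

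$$O\left(\frac{n^{3/2}}{\alpha(4-5\alpha)^2}\,\log\frac{2X^0\bullet S^0}\epsilon\right)$$

*iterations.*

*Proof.* We prove the analogue of Lemma 3.2. All implied constants are absolute, and $\beta_0\le1/100$ is sufficiently small.

By scaling, assume that $\mu=1$, $G=I$ and $X=S=V=\operatorname{diag}(v_i)$. Let $R$ equal $I$ on $\mathcal L$ and $-I$ on $\mathcal L^\perp$, and put

$$\nu=\|V\|_2,\qquad \Pi=D_X^{\rm a}-D_S^{\rm a},\qquad H=D_X+D_S,\qquad \tilde H=D_X-D_S=RH .$$

Then $Q=(5V^2-\Pi^2)/4$, $\|H\|=\beta/\nu$ and $\|I-Q\|\le\beta$. Hence

$$\Pi^2\preceq5V^2-3.96I,\qquad v_i^2\ge0.79,\qquad 0.99n\le X\bullet S=\operatorname{tr}Q\le1.01n .$$

In particular, $\nu^2\le1.01n$. The local norm $\|B\|_V=\|V^{-1/2}BV^{-1/2}\|$ satisfies

$$\|L_V^{-1}B\|\le\|B\|_V=O(\|B\|),\qquad \|B\|\le\nu\|B\|_V,\qquad \|B\circ Y\|_V\le\nu\|B\|_V\|Y\|_V. \tag{4.2}$$

*Step 1: a contraction.* We claim that $\mathcal T=L_\Pi L_V^{-1}/\sqrt5$ satisfies

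$$\|\mathcal TB\|^2\le\|B\|^2-0.39\|B\|_V^2,\qquad \|\mathcal TB\|_V\le2\|B\|_V. \tag{4.3}$$

Let $F=(5V^2-3.96I)^{1/2}$ and $Y=L_V^{-1}B$. Operator monotonicity gives $-F\preceq\Pi\preceq F$, so

$$\operatorname{tr}(FYFY)-\operatorname{tr}(\Pi Y\Pi Y)=\operatorname{tr}\big((F-\Pi)Y(F+\Pi)Y\big)\ge0 .$$

Together with $\Pi^2\preceq F^2$, this yields $\|\Pi\circ Y\|\le\|F\circ Y\|$. The first inequality in (4.3) now follows entrywise from

$$0\le\frac{F_{ii}+F_{jj}}{\sqrt5\,(v_i+v_j)}\le1-\frac{0.396}{v_iv_j}.$$

For the second, use $\|V^{-1/2}\Pi V^{-1/2}\|_2\le\sqrt5$ and the entrywise estimate $\|V^{1/2}YV^{-1/2}\|\le2\|B\|_V$.

*Step 2: the linear part.* Define $E=R\mathcal T\tilde H$, $\Lambda=(1-a)H+a\mathcal T^*E$, and

$$D^2=\|H\|_V^2+\|\tilde H\|_V^2+\|E\|_V^2+\|\Lambda\|_V^2 .$$

Let $\Sigma=\|H\|^2-2\,(\mathcal TH)\bullet E+\|E\|^2$. By (4.3),

$$\Sigma\ge0.39\|H\|_V^2+\|E-\mathcal TH\|^2,\qquad \Sigma\ge\|H-\mathcal T^*E\|^2 .$$

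By (4.2) and (4.3), it follows that $\|H\|_V$, $\|E\|_V$ and $\|\Lambda\|_V$ are $O(\sqrt\Sigma)$. Also,

$$\|\Lambda\|^2\le(1-a)\|H\|^2+a\|E\|^2-a(1-a)\Sigma,\qquad \|E\|^2\le\|H\|^2-0.39\|\tilde H\|_V^2 .$$

Consequently, for an absolute constant $c_1>0$,

$$\|\Lambda\|^2\le\|H\|^2-c_1a(1-a)D^2. \tag{4.4}$$

We have $\beta/\nu^2\le D=O(\beta/\nu)$. Put $\rho=\alpha\nu D^2$, so that $\rho=O(\alpha\beta D)$. Below, $O(\rho)$ also denotes a matrix of that Frobenius norm.

*Step 3: the nonlinear terms.* Since $\|D_X\|_V,\|D_S\|_V\le D$, the matrices $X^+=V+\alpha D_X$ and $S^+=V+\alpha D_S$ are positive definite. At the new point we choose $G=\Gamma:=(X^+\#(S^+)^{-1})^{1/2}$. Since $V\#V^{-1}=I$, inequality (4.1) shows that $B=\Gamma-I$ has norm $O(\alpha D)$.

Expanding $V^+=\Gamma^{-1}X^+\Gamma^{-1}=\Gamma S^+\Gamma$ gives

$$V^+=V+\alpha D_X-2V\circ B+O(\rho)=V+\alpha D_S+2V\circ B+O(\rho).$$

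Thus

$$V^+-V=\tfrac\alpha2H+O(\rho),\qquad 2V\circ B=\tfrac\alpha2\tilde H+O(\rho).$$

As in Lemma 2.3, $\Gamma\Pi^+\Gamma-\Pi\in\mathcal L$ and $\Gamma^{-1}\Pi^+\Gamma^{-1}-\Pi\in\mathcal L^\perp$. Expanding these relations, with $\Xi=\Pi^+-\Pi$, gives

$$\Xi=R(2\Pi\circ B)+O(\rho+\alpha D\|\Xi\|).$$

This first implies $\|\Xi\|=O(\alpha\nu D)$. Since $2\Pi\circ B=\sqrt5\,\mathcal T(2V\circ B)$, it then implies

$$\Xi=\frac{\sqrt5\,\alpha}2E+O(\rho).$$

In particular, $\|V^+-V\|_V$ and $\|\Xi\|_V$ are $O(\alpha D)$.

We have the identity

$$I-Q^+=V\circ H-\tfrac52V\circ(V^+-V)+\tfrac12\Pi\circ\Xi+\tfrac14\big(\Xi^2-5(V^+-V)^2\big).$$

By (4.2), it gives $H':=L_V^{-1}(I-Q^+)=\Lambda+O(\rho)$. The local norms at $V$ and $V^+$ agree within a factor of two, so (4.2) further gives

$$H^+:=L_{V^+}^{-1}(I-Q^+)=H'-L_{V^+}^{-1}\big((V^+-V)\circ H'\big)=\Lambda+O(\rho).$$

Finally, $\|V^+\|_2^2\le\nu^2(1+O(\alpha D))$. Each of $\|H\|\rho$, $\rho^2$ and $\alpha D\|H\|^2$ is $O(\alpha\beta D^2)$. For small $\beta_0$, (4.4) therefore yields

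$$\Psi(z^+,1)^2\le\beta^2-\tfrac12c_1a(1-a)\nu^2D^2 .$$

*Step 4: reducing the barrier parameter.* We have

$$\Psi\Big(z^+,\frac1{1+\delta}\Big)=\|V^+\|_2\,\big\|H^+-\delta\big((V^+)^{-1}-H^+\big)\big\| .$$

Here $|H^+\bullet(V^+)^{-1}|=O(\sqrt nD)$, $\|H^+\|^2=O(\beta D)$ and $\|(V^+)^{-1}\|^2=O(n)$. So $\Psi^2$ increases by at most $O(\nu^2(\delta\sqrt nD+\delta^2n))$.

It stays below $\beta^2$ for $\delta=c_2a(1-a)D/\sqrt n$, where $c_2>0$ is a small absolute constant. Since $D\ge\beta/(1.01n)$, the proof ends as in Theorem 3.3. □

Corollary 3.4 carries over when a strictly feasible point with $X^0S^0=I$ is known. Append a diagonal entry $x_{n+1}$ and the constraint $S^0\bullet X+x_{n+1}=n+1$, and start as before. Then $V^2=\operatorname{diag}(M+1,\dots,M+1,M)$, and the same projection argument gives $\|D_X^{\rm a}\|\le\sqrt{n/(M+1)}$. The identity

$$L_V^{-1}(\mu I-Q)=L_V^{-1}(\mu I-V^2)+D_X^{\rm a}+L_V^{-1}\big((D_X^{\rm a})^2\big)$$

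again gives $\Psi(\bar z,M+1)\le3\sqrt n/M=\beta$. A solution of the original pair is recovered by the same formula.

## 5. Concluding remarks

Mehrotra's unscaled corrector moves the centers of the method from the central path onto its chords, where the predictor step size is bounded below independently of the dimension. Tracking these centers with the barrier parameter lowers the iteration bound for this direction from $O(n^2\log(n/\epsilon))$ to $O(n^{3/2}\log(n/\epsilon))$, without a line search.

Algorithm 1 makes small updates and needs a more special starting point than the methods in [8, 9, 10]. We have not tested it numerically and make no claim about its practical speed. The complexity bound does not cover Mehrotra's original heuristic for $\mu$, and Theorem 2.4(ii) proves only local instability for steps above $4/5$. We do not know whether the exponent $3/2$ is the best possible for direction (1.2).
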